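# Selections of multivalued nonexpansive mappings and a sharp demiclosedness principle without compact values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonexpansive mappings $T$ with closed bounded values in a real Hilbert space, under the assumption that the fixed point set $F$ is nonempty and $Tp=\{p\}$ for $p\in F$. We determine which bounded sets of pairs can lie in the graph of such a mapping. In particular, on a bounded closed convex set, every quasi-nonexpansive self-mapping $U$ with $I-U$ demiclosed at zero is a selection of such a $T$ with convex values and the same fixed points. We then prove that the demiclosedness principle holds for all these mappings with a given $F$ if and only if $F$ lies in, and has nonempty interior relative to, a closed affine subspace of finite codimension. The same condition characterizes the sets $F$ for which viscosity iterations with arbitrary selections always converge strongly. For a scheme that also involves a strict pseudo-contraction and a monotone Ky Fan inequality, we give two selection rules that make this condition unnecessary. One of them requires a separable domain.

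**MSC:** 47H04; 47H09; 47H10; 47J25; 65K15

**Keywords:** multivalued nonexpansive mapping; selection; demiclosedness principle; viscosity approximation; Ky Fan inequality

## 1 Introduction

In 1973, Lami Dozo [1] extended the demiclosedness principle to nonexpansive mappings with compact values in spaces satisfying Opial's condition. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Write $CB(C)$ for the family of its nonempty closed bounded subsets, and $d_H$ for the Hausdorff distance. A mapping $T:C\to CB(C)$ is *nonexpansive* if

$$d_H(Tx,Ty)\le\|x-y\|,\qquad x,y\in C.$$

Its fixed point set is $F(T)=\{x:x\in Tx\}$, and $p$ is an *endpoint* if $Tp=\{p\}$. We say that $I-T$ is *demiclosed at zero* if

$$x_n\rightharpoonup x,\quad \operatorname{dist}(x_n,Tx_n)\to0\quad\Longrightarrow\quad x\in Tx.$$

Convergence proofs for iterations that pick $u_n\in Tx_n$ usually have two ingredients. An endpoint condition controls the distance to the solutions, and demiclosedness identifies weak cluster points. For a nonempty closed convex set $F\subset C$, let $\mathcal N(C,F)$ be the class of nonexpansive mappings $T:C\to CB(C)$ such that $F(T)=F$ and every point of $F$ is an endpoint.

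These iterations are often coupled with other problems. A mapping $S:C\to C$ is a *$\beta$-strict pseudo-contraction*, where $0\le\beta<1$, if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\beta\|(I-S)x-(I-S)y\|^2 .$$

For a bifunction $f:C\times C\to\mathbb R$, the solution set of the Ky Fan inequality is

$$\operatorname{Sol}(f,C)=\{x\in C:f(x,y)\ge0\text{ for all }y\in C\}.$$

**Definition 1.1** We call $f$ *admissible* if it is continuous, vanishes on the diagonal, is convex in its second variable, and has the following properties for all $x,y,z\in C$:

(i) monotonicity: $f(x,y)+f(y,x)\le0$;

(ii) the Lipschitz-type condition, with constants $c_1,c_2>0$:
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2 .$$

Building on work of Anh [2], Vahidi, Latif and Eslamian [3] considered the viscosity extragradient scheme

$$\begin{cases}
w_n=\arg\min\{\lambda_nf(x_n,w)+\frac12\|w-x_n\|^2:w\in C\},\\
z_n=\arg\min\{\lambda_nf(w_n,z)+\frac12\|z-x_n\|^2:z\in C\},\\
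y_n=\alpha_nz_n+\beta_nu_n+\gamma_nSz_n,\qquad u_n\in Tz_n,\\
x_{n+1}=\vartheta_nh(x_n)+(1-\vartheta_n)y_n,
\end{cases}\tag{1}$$

where $h:C\to C$ is a contraction. Their Theorem 3.1 asserts strong convergence to a point of $\mathcal F=F(T)\cap F(S)\cap\operatorname{Sol}(f,C)$ when this set is nonempty and consists of endpoints of $T$. It is stated for closed bounded values and arbitrary selections $u_n$, whereas the demiclosedness result behind it [3, Lemma 2.11] requires compact values.

Two questions arise. What does nonexpansiveness of $T$ impose on an arbitrary selection? And when can compactness of the values be dropped? The second question has an answer in terms of the solution set alone.

**Definition 1.2** A nonempty closed convex set $F\subset H$ is *thick* if it is contained in a closed affine subspace of finite codimension and has nonempty interior relative to that subspace.

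By a theorem of Borwein, Lucet and Mordukhovich [4], these are the compactly epi-Lipschitzian closed convex sets. Examples are closed convex sets with interior points and nonempty intersections of finitely many closed half-spaces. Compact sets in infinite dimensions, and the positive cone of $\ell_2$, are not thick.

In this paper we prove three results.

* Theorem 3.2 characterizes the bounded subsets of $C\times C$ that are contained in the graph of a member of $\mathcal N(C,F)$. On bounded domains, arbitrary selections therefore include all quasi-nonexpansive mappings that satisfy the demiclosedness principle.
* Theorem 3.4 proves strong convergence of (1), without compact values, when $\mathcal F$ is thick or the selections follow one of two explicit rules. The endpoint condition on $\mathcal F$ is retained, and $\alpha_n-\beta$, $\beta_n$, $\gamma_n$ are bounded away from zero.
* Theorem 3.6 shows that thickness is exactly the condition on $F$ that guarantees demiclosedness, and also convergence with arbitrary selections. In particular, [3, Theorem 3.1] is false as stated, even for convex values and constant positive weights.

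The closest earlier results known to us either assume compact values or change the method or the hypothesis. Panyanak [5] uses farthest points to approximate endpoints of compact-valued mappings. Shahzad and Zegeye [6] assume that the best approximation operator $P_T$ is nonexpansive. Bauschke, Chen and Wang [7] avoid demiclosedness for single-valued quasi-nonexpansive mappings by projecting onto intersections of half-spaces.

## 2 Preliminaries

We write $\mathrm{Proj}_K$ for the projection onto a closed convex set $K$, and $B_V$ for the closed unit ball of a subspace $V$. We use the identity

$$\|y-tx-(1-t)p\|^2=t\|y-x\|^2+(1-t)\|y-p\|^2-t(1-t)\|x-p\|^2. \tag{2}$$

If $T$ is nonexpansive, then $x\mapsto\operatorname{dist}(x,Tx)$ is continuous. If $p$ is an endpoint, then

$$\|u-p\|\le\|x-p\|,\qquad u\in Tx. \tag{3}$$

**Lemma 2.1** [8] *Let $K$ be a nonempty weakly compact convex set and $F$ a nonempty convex set. Suppose that $\Lambda:K\times F\to\mathbb R$ is convex and weakly lower semicontinuous in the first variable, and concave in the second. Then $\min_K\sup_F\Lambda=\sup_F\min_K\Lambda$.*

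**Lemma 2.2** [9] *A continuous convex function on a Hilbert space is Fréchet differentiable on a dense set.*

**Lemma 2.3** [10] *If $S:C\to C$ is a strict pseudo-contraction, then $F(S)$ is closed and convex, and $I-S$ is demiclosed at zero.*

The next lemma combines Minty's argument with the usual extragradient estimate (cf. [2]).

**Lemma 2.4** *If $f$ is admissible, then*
$$\operatorname{Sol}(f,C)=\{a\in C:f(y,a)\le0\text{ for all }y\in C\},$$
*and this set is closed and convex. The points in (1) satisfy, for every $y\in C$,*

$$\|z_n-y\|^2+2\lambda_nf(y,w_n)\le\|x_n-y\|^2-(1-2\lambda_nc_1)\|x_n-w_n\|^2-(1-2\lambda_nc_2)\|w_n-z_n\|^2. \tag{4}$$

*Proof* One inclusion follows from monotonicity. For the other, put $y_t=a+t(y-a)$ with $0<t<1$. Then $0\le tf(y_t,y)+(1-t)f(y_t,a)\le tf(y_t,y)$. Divide by $t$ and let $t\to0$.

Omitting the index $n$, strong convexity of the two subproblems gives

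$$\begin{aligned}
2\lambda f(x,w)+\|w-x\|^2+\|z-w\|^2&\le2\lambda f(x,z)+\|z-x\|^2,\\
2\lambda f(w,z)+\|z-x\|^2+\|y-z\|^2&\le2\lambda f(w,y)+\|y-x\|^2.
\end{aligned}$$

Add these inequalities and apply Definition 1.1. □

We need a version of the subsequence technique of Maingé [11] and Saejung and Yotkaew [12] that controls several consecutive terms.

**Lemma 2.5** *Let $s_n,r_n\ge0$, let $\{b_n\}$ be bounded, and let $\theta_n\in(0,1)$ satisfy $\theta_n\to0$ and $\sum\theta_n=\infty$. Suppose that*
$$s_{n+1}\le(1-\theta_n)s_n+\theta_nb_n-r_n .$$
*Suppose also that $\limsup_ib_{n_i}\le0$ whenever $n_i\to\infty$ and $r_{n_i-j}\to0$ for each fixed $j\ge0$. Then $s_n\to0$.*

*Proof* Fix $\delta>0$. There is an $m\ge1$ such that $b_n\le\delta$ whenever $n\ge m$ and $R_n:=\sum_{j=0}^{m-1}r_{n-j}<1/m$. Otherwise, choosing a violating index for each $m$ would contradict the hypothesis. Put

$$s_n'=s_n+\sum_{j=1}^{m-1}\Bigl(1-\frac jm\Bigr)r_{n-j}.$$

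Then $s'_{n+1}-s'_n=s_{n+1}-s_n+r_n-R_n/m$ and $s_n\ge s_n'-R_n$. For large $n$ it follows that

$$s'_{n+1}\le(1-\theta_n)s_n'+\theta_nb_n-\frac{R_n}{2m}\le(1-\theta_n)s_n'+\theta_n\delta .$$

The last step uses $b_n\le\delta$ if $R_n<1/m$, and $\theta_nb_n\to0$ otherwise. Hence $\limsup s_n\le\limsup s_n'\le\delta$. □

The last two lemmas describe the geometry of thick sets and of sets that are not thick.

**Lemma 2.6** *Let $F$ be thick and let $a_n\rightharpoonup a\notin F$. There are $t\in(0,1)$ and $p_n\in F$ such that $ta_n+(1-t)p_n$ converges strongly to a point outside $F$.*

*Proof* After a translation, $F$ is a neighborhood of $0$ in a closed subspace $V$ of finite codimension. The component of $a_n-a$ in $V^\perp$ tends to zero in norm, so we may assume that $a_n-a\in V$.

*Case 1: $a\notin V$.* For small $t>0$, all the points $p_n=t(a-a_n)/(1-t)$ belong to $F$, and $ta_n+(1-t)p_n=ta\notin F$.

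*Case 2: $a\in V$.* The Minkowski functional $g$ of $F$ is Lipschitz on $V$, say with constant $M$. Moreover, $F=\{g\le1\}$ and $g(a)>1$. If $g$ has Fréchet gradient $\nu$ at $y$, then $\|\nu\|\le M$ and $\langle\nu,y\rangle=g(y)$. Thus

$$\langle\nu,a\rangle\ge g(a)-2M\|y-a\|.$$

By Lemma 2.2 we can choose $y$ so that $g(y)>0$ and $\langle\nu,a\rangle=1+3\gamma$ with $\gamma>0$. By homogeneity, $g$ has the same Fréchet gradient at $q=y/g(y)$, and $g(q)=\langle\nu,q\rangle=1$.

For all large $n$ we have $\langle\nu,a_n\rangle\ge1+2\gamma$. Since $\{a_n\}$ is bounded,

$$g\bigl(q+t(\gamma q-a_n)\bigr)\le1-t-\gamma t+o(t)\qquad(t\downarrow0),$$

uniformly in these $n$. Fix $t\in(0,1)$ so small that the right side is at most $1-t$. Then

$$p_n=\frac{(1+t\gamma)q-ta_n}{1-t}\in F,\qquad ta_n+(1-t)p_n=(1+t\gamma)q\notin F.$$

The finitely many remaining $p_n$ are chosen arbitrarily. □

The following fact is essentially contained in [4]. We include a proof.

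**Lemma 2.7** *Let $F$ be closed and convex, with $0\in F$. If $F$ is not thick, there are unit vectors $e_0,e_1,\dots$ such that*

$$e_m\rightharpoonup0,\qquad\langle e_{m-1},e_m\rangle\to0,\qquad\langle p,e_m\rangle\ge-2^{-m}\quad(p\in F).$$

*Proof* We first show that $F+B_E$ is not a neighborhood of $0$ for any finite-dimensional subspace $E$. Suppose that $\delta B_H\subset F+B_E$ with $\delta>0$. Put $V=\operatorname{span}F$ and $E_0=V\cap E$. Then $V+E=H$ and

$$\delta B_V\subset F+B_{E_0}\subset V.$$

The middle set is closed in $H$, so $V$ is closed.

Choose a finite subset of $F$ that contains $0$ and whose span contains $E_0$. Its convex hull contains a set $p_0+\eta B_{E_0}$ with $\eta>0$. With $\lambda=\eta/(1+\eta)$, convexity gives

$$F\supset(1-\lambda)p_0+\lambda(F+B_{E_0})\supset(1-\lambda)p_0+\lambda\delta B_V .$$

Thus $F$ is thick, a contradiction.

Now let $E=\operatorname{span}\{e_j:j<m\}$. Choose $y\notin F+B_E$ with $\|y\|\le2^{-m}$. Separation gives a unit vector $e_m$ such that

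$$\langle p+e,e_m\rangle\ge\langle y,e_m\rangle\ge-2^{-m},\qquad p\in F,\ e\in B_E.$$

Taking $e=0$ gives the third assertion. Taking $p=0$ gives $|\langle e_j,e_m\rangle|\le2^{-m}$ for $j<m$, which implies the other two. □

## 3 Main results

We begin by observing that approximate fixed points propagate along segments that end at an endpoint.

**Lemma 3.1** *Let $T:C\to CB(C)$ be nonexpansive, let $p$ be an endpoint, and let $a\in C$. Put $\delta=\operatorname{dist}(a,Ta)$. Then every $x\in[a,p]$ satisfies*

$$\operatorname{dist}(x,Tx)^2\le\delta\bigl(2\|x-a\|+\delta\bigr).$$

*Proof* Write $x=ta+(1-t)p$ and take $u\in Tx$. By (3), $\|u-p\|\le t\|a-p\|$. Hence (2) gives

$$\|u-x\|^2\le t\bigl(\|u-a\|^2-\|x-a\|^2\bigr).$$

Take the infimum over $u$ and use $\operatorname{dist}(a,Tx)\le\delta+\|x-a\|$. □

For a closed convex set $F$, the *drop* with vertex $a$, in the terminology of Daneš [13], is the convex set

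$$D(a)=\{ta+(1-t)p:t\in[0,1],\ p\in F\}.$$

The next theorem says that (3) and the restriction coming from Lemma 3.1 are the only constraints on bounded selections.

**Theorem 3.2** *Let $F\subset C$ be nonempty closed convex subsets of a real Hilbert space, and let $G\subset C\times C$ be nonempty and bounded. The following are equivalent.*

(a) *There is $T\in\mathcal N(C,F)$ with $b\in Ta$ for all $(a,b)\in G$.*

(b) *There is such a $T$ with convex values.*

(c) *The set $G$ satisfies both of the following conditions:*

* (Q) *$\|b-p\|\le\|a-p\|$ for all $(a,b)\in G$ and $p\in F$;*
* (D) *if $(a_n,b_n)\in G$, $\|a_n-b_n\|\to0$ and $\operatorname{dist}(x,D(a_n))\to0$, then $x\in F$.*

*Proof* Clearly (b) implies (a). Assume (a). Condition (Q) is (3). In the situation of (D), choose $x_n\in D(a_n)$ with $x_n\to x$. Since $G$ is bounded, Lemma 3.1 gives $\operatorname{dist}(x_n,Tx_n)\to0$. Hence $x\in F$.

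Now assume (c). Choose $R>0$ such that $\operatorname{dist}(a,F)\le R$ for all $(a,b)\in G$. By (Q), $\|a-b\|\le2R$. Put

$$C_0=\{x\in C:\operatorname{dist}(x,F)\le R\}.$$

*Step 1: an auxiliary function.* For $x\in C_0$ define

$$\varphi(x)=\inf_{(a,b)\in G}\left\{\frac{\operatorname{dist}(x,D(a))^2}{10R}+\frac{\|a-b\|\operatorname{dist}(x,F)^2}{20R^2}\right\}.$$

Each squared distance has a coefficient at most $1/(10R)$. Consequently,

$$0\le\varphi(x)\le\operatorname{dist}(x,F),\qquad\varphi(a)\le\|a-b\|\quad\text{for }(a,b)\in G. \tag{5}$$

By (D), $\varphi>0$ on $C_0\setminus F$. We claim that

$$(2-\tau)\varphi(y)\le\tau\varphi(x)+\tfrac25\|y-\tau x-(1-\tau)p\| \tag{6}$$

for $x,y\in C_0$, $p\in F$ and $\tau\in[0,1]$.

Denote the last norm by $\eta$, and let $d$ be the distance function of any convex set containing $F$. Then $d(y)\le R$ and $d(y)\le\tau d(x)+\eta$. Multiplying the second inequality by $2d(y)$ gives

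$$(2-\tau)d(y)^2\le\tau d(x)^2+2R\eta .$$

Apply this to $D(a)$ and to $F$, and add with the coefficients in the definition of $\varphi$. Their sum is at most $1/(5R)$, so taking the infimum proves (6).

*Step 2: the mapping.* Put

$$\Lambda_x(u,p)=\max\{\|x-u\|^2,\varphi(x)^2\}-2\langle x-u,x-p\rangle$$

and

$$T_0x=\{u\in C:\Lambda_x(u,p)\le0\text{ for all }p\in F\},\qquad x\in C_0.$$

The inequality $\Lambda_x(u,p)\le0$ is equivalent to

$$\|u-p\|\le\|x-p\|\quad\text{and}\quad\varphi(x)^2\le2\langle x-u,x-p\rangle. \tag{7}$$

Thus $T_0x$ is a closed bounded convex subset of $C_0$. It contains $\mathrm{Proj}_Fx$, by (5) and the inequality $\langle x-\mathrm{Proj}_Fx,x-p\rangle\ge\operatorname{dist}(x,F)^2$.

By (7), $T_0p=\{p\}$ for $p\in F$, and $x\notin T_0x$ for $x\notin F$. For $(a,b)\in G$, conditions (Q) and (5) give

$$2\langle a-b,a-p\rangle\ge\|a-b\|^2\ge\varphi(a)^2,$$

so $b\in T_0a$.

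*Step 3: nonexpansiveness.* Fix $x,y\in C_0$ and $u\in T_0x$. We must show that $T_0y$ meets the weakly compact convex set

$$K=\{w\in C:\|w-u\|\le\|x-y\|\}.$$

The function $\Lambda_y(w,p)$ is continuous and convex in $w$, and affine in $p$. By Lemma 2.1 it suffices to find, for each single $p\in F$, a point $w\in K$ with $\Lambda_y(w,p)\le0$. Fix $p$ and translate so that $p=0$. Then $\|u\|\le\|x\|$.

If $\|x\|\le\|x-y\|$, the point $w=0$ works by (5). Otherwise set

$$\tau=1-\frac{\|x-y\|}{\|x\|}\in(0,1],\qquad w=\tau u.$$

Then $w\in K$ and $\|w\|\le\tau\|x\|\le\|y\|$. It remains to prove $\varphi(y)^2\le2\langle y-w,y\rangle$. Define nonnegative numbers $\omega,\sigma,\xi,\eta$ by

$$\omega^2=\|x\|^2-\|u\|^2,\quad\sigma^2=\|y\|^2-\tau^2\|x\|^2,\quad\xi^2=\|y-w\|^2+\tau^2\omega^2,\quad\eta=\|y-\tau x\|.$$

Identity (2) and $\|x-y\|=(1-\tau)\|x\|$ give $\eta^2=(1-\tau)\sigma^2$. Expanding the inner products gives

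$$2\langle y-w,y\rangle=\xi^2+\sigma^2,\qquad\varphi(x)^2\le2\langle x-u,x\rangle=\|x-u\|^2+\omega^2 .$$

The triangle inequality in $H\oplus\mathbb R$ now yields

$$\tau\varphi(x)\le\|(\tau x-w,\tau\omega)\|\le\xi+\eta .$$

By (6) and the Cauchy–Schwarz inequality,

$$(2-\tau)\varphi(y)\le\xi+\tfrac75\sqrt{1-\tau}\,\sigma\le\sqrt{1+\tfrac{49}{25}(1-\tau)}\,\sqrt{\xi^2+\sigma^2}.$$

Since $1+\frac{49}{25}(1-\tau)\le1+2(1-\tau)\le(2-\tau)^2$, the required inequality follows.

Hence $T_0$ is nonexpansive. Its values lie in $C_0$, so $T=T_0\circ\mathrm{Proj}_{C_0}$ has no fixed point outside $C_0$ and satisfies (b). □

Recall that $U:C\to C$ is *quasi-nonexpansive* if $F(U)\ne\emptyset$ and $\|Ux-p\|\le\|x-p\|$ for all $x\in C$ and $p\in F(U)$. The set $F(U)$ is then closed and convex. Following [7], $U$ is *fixed-point closed* if $x_n\to x$ and $x_n-Ux_n\to0$ imply $x\in F(U)$.

**Corollary 3.3** *Let $C$ be bounded and let $U:C\to C$ be quasi-nonexpansive. Suppose that either*

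(i) *$I-U$ is demiclosed at zero, or*

(ii) *$U$ is fixed-point closed and $F(U)$ is compact.*

*Then there is a convex-valued $T\in\mathcal N(C,F(U))$ with $Ux\in Tx$ for all $x\in C$.*

*Proof* We check (D) for the graph of $U$. Suppose that $a_n-Ua_n\to0$ and $t_na_n+(1-t_n)p_n\to x$, with $t_n\in[0,1]$ and $p_n\in F(U)$. Along a subsequence, $t_n\to t$, $a_n\rightharpoonup a$ and $p_n\rightharpoonup p\in F(U)$. Thus $x=ta+(1-t)p$, and it suffices to show that $a\in F(U)$ when $t>0$.

Under (i) this is immediate. Under (ii), $p_n\to p$ in norm, so $a_n\to a$ in norm, and again $a\in F(U)$. □

We turn to scheme (1). Call a sequence $\{v_n\}\subset C$ a *probing sequence* if, for every $v\in C$ and $\varepsilon>0$, there is a $J$ such that any $J$ consecutive terms include one within distance $\varepsilon$ of $v$. Such sequences exist when $C$ is separable. Take a dense sequence $\{d_j\}_{j\ge0}$ and put $v_n=d_j$, where $2^j$ is the largest power of $2$ dividing $n+1$.

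**Theorem 3.4** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $f$ be admissible. Let $T:C\to CB(C)$ be nonexpansive, $S:C\to C$ a $\beta$-strict pseudo-contraction, and $h:C\to C$ a $k$-contraction. Assume that $\mathcal F=F(T)\cap F(S)\cap\operatorname{Sol}(f,C)$ is nonempty and that $Tp=\{p\}$ for $p\in\mathcal F$. Let $\{x_n\}$ be generated by (1) from $x_0\in C$, where*

(i) *$\vartheta_n\in(0,1)$, $\vartheta_n\to0$ and $\sum\vartheta_n=\infty$;*

(ii) *$0<\inf\lambda_n\le\sup\lambda_n<1/\max\{2c_1,2c_2\}$;*

(iii) *$\alpha_n+\beta_n+\gamma_n=1$ and $\inf_n\min\{\alpha_n-\beta,\beta_n,\gamma_n\}>0$.*

*Suppose that one of the following holds:*

(A) *$\mathcal F$ is thick, and the selections $u_n\in Tz_n$ are arbitrary;*

(B) *$\|u_n-z_n\|\ge\kappa\sup_{u\in Tz_n}\|u-z_n\|$ for a fixed $\kappa\in(0,1]$;*

(C) *$\|u_n-v_n\|\le\operatorname{dist}(v_n,Tz_n)+\varepsilon_n$, where $\{v_n\}$ is a probing sequence and $\varepsilon_n\to0$.*

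*Then $\{x_n\}$ converges strongly to the unique $q\in\mathcal F$ satisfying*

$$\langle q-hq,x-q\rangle\ge0,\qquad x\in\mathcal F. \tag{8}$$

*Proof* The set $M=F(S)\cap\operatorname{Sol}(f,C)$ is closed and convex. By Lemma 3.1, segments joining points of $\mathcal F$ lie in $F(T)$. Hence $\mathcal F$ is closed and convex, and the unique solution $q$ of (8) is the fixed point of $\mathrm{Proj}_{\mathcal F}\circ h$. Put

$$\rho_n=\|x_n-w_n\|^2+\|w_n-z_n\|^2+\|u_n-z_n\|^2+\|Sz_n-z_n\|^2 .$$

The three-point version of (2), inequality (3) and the assumption on $S$ give

$$\|y_n-q\|^2\le\|z_n-q\|^2-\alpha_n\beta_n\|u_n-z_n\|^2-\gamma_n(\alpha_n-\beta)\|Sz_n-z_n\|^2 .$$

Together with (4), this yields a constant $c>0$ such that

$$\|y_n-q\|^2\le\|x_n-q\|^2-c\rho_n .$$

By induction, $\|x_n-q\|\le\max\{\|x_0-q\|,\|hq-q\|/(1-k)\}$. All the sequences in (1) are therefore bounded.

Using $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ with $b=\vartheta_n(hq-q)$, we obtain

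$$\|x_{n+1}-q\|^2\le\bigl(1-(1-k^2)\vartheta_n\bigr)\|x_n-q\|^2+2\vartheta_n\langle hq-q,x_{n+1}-q\rangle-c(1-\vartheta_n)\rho_n .$$

We apply Lemma 2.5 with $\theta_n=(1-k^2)\vartheta_n$. Let $n_i\to\infty$ satisfy $\rho_{n_i-j}\to0$ for each $j\ge0$. It follows from (1) that

$$x_{n_i+1}-z_{n_i}\to0,\qquad z_{n_i-j}-z_{n_i}\to0,\qquad u_{n_i-j}-z_{n_i}\to0\quad(j\ge0). \tag{9}$$

In view of (8), it suffices to prove that every weak cluster point of $\{z_{n_i}\}$ belongs to $\mathcal F$. Pass to a subsequence with $z_{n_i}\rightharpoonup a$.

Lemma 2.3 gives $a\in F(S)$. Also $w_{n_i}\rightharpoonup a$, and (4) gives $\limsup_if(y,w_{n_i})\le0$ for each $y\in C$. By weak lower semicontinuity and Lemma 2.4, $a\in M$.

*Case (A).* Suppose that $a\notin\mathcal F$. Lemma 2.6 gives $t\in(0,1)$ and $p_i\in\mathcal F$ with

$$tz_{n_i}+(1-t)p_i\to x\notin\mathcal F .$$

Since $\operatorname{dist}(z_{n_i},Tz_{n_i})\to0$, Lemma 3.1 gives $x\in F(T)$. Moreover, $p_i$ converges weakly to some $p\in\mathcal F$, so $x=ta+(1-t)p\in M$. Thus $x\in\mathcal F$, a contradiction.

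*Cases (B) and (C).* Fix $v\in Ta$, so that $\operatorname{dist}(v,Tz_n)\le\|z_n-a\|$ for every $n$. We claim that

$$\limsup_i\bigl(\|z_{n_i}-v\|-\|z_{n_i}-a\|\bigr)\le0. \tag{10}$$

Under (B), this follows from

$$\|z_n-v\|\le\operatorname{dist}(v,Tz_n)+\kappa^{-1}\|u_n-z_n\|.$$

Under (C), fix $\varepsilon>0$. For large $i$ choose $m_i\le n_i$, with $n_i-m_i$ bounded, such that $\|v_{m_i}-v\|\le\varepsilon$. Then

$$\|u_{m_i}-v\|\le\|z_{m_i}-a\|+2\varepsilon+\varepsilon_{m_i}.$$

Use (9) and let $\varepsilon\to0$ to obtain (10).

On the other hand, weak convergence gives

$$\|z_{n_i}-v\|^2-\|z_{n_i}-a\|^2\to\|a-v\|^2 .$$

Hence $v=a$, and $a\in\mathcal F$. □

Selections satisfying (B) with $\kappa<1$ always exist. If $T$ has convex values, (C) requires only the projection $u_n=\mathrm{Proj}_{Tz_n}v_n$. Rule (B) also gives [3, Theorem 3.2] without compactness, under our conditions on the parameters.

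**Corollary 3.5** *Let $C,f,S,h$ and the parameters be as in Theorem 3.4. Suppose that the values of $T$ are nonempty bounded proximinal subsets of $C$, that $\mathcal F\ne\emptyset$, and that*
$$P_Tx=\{u\in Tx:\|x-u\|=\operatorname{dist}(x,Tx)\}$$
*is nonexpansive. Then (1), with arbitrary $u_n\in P_Tz_n$, converges strongly to the solution of (8).*

*Proof* We have $F(P_T)=F(T)$, and all these points are endpoints of $P_T$. All points of $P_Tz_n$ have the same distance from $z_n$. Thus Theorem 3.4(B) applies to $P_T$ with $\kappa=1$. □

We now show that thickness is the exact requirement on the solution set.

**Theorem 3.6** *Let $F$ be a nonempty closed convex subset of a real Hilbert space $H$. Fix $\{\vartheta_n\}$ as in Theorem 3.4(i), and fix $\{\beta_n\}$ with $0<\inf\beta_n\le\sup\beta_n<1$. The following are equivalent.*

(a) *$F$ is thick.*

(b) *For every closed convex $C\supset F$ and every $T\in\mathcal N(C,F)$, the mapping $I-T$ is demiclosed at zero.*

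(c) *For all such $C$ and $T$, every contraction $h:C\to C$ and every $x_0\in C$, each sequence*
$$x_{n+1}=\vartheta_nh(x_n)+(1-\vartheta_n)\bigl((1-\beta_n)x_n+\beta_nu_n\bigr),\qquad u_n\in Tx_n, \tag{11}$$
*converges strongly to a point of $F$.*

*Moreover, if $F$ is not thick and $\zeta\notin F$, there are a convex-valued $T\in\mathcal N(H,F)$ and a sequence (11), with $h\equiv\zeta=x_0$, such that*

$$\operatorname{dist}(x_n,Tx_n)\to0,\qquad x_n\rightharpoonup\tfrac12(\zeta+\mathrm{Proj}_F\zeta)\notin F .$$

*Proof* Assume (a). If $a_n\rightharpoonup a\notin F$ and $\operatorname{dist}(a_n,Ta_n)\to0$, Lemmas 2.6 and 3.1 produce a fixed point outside $F$. This proves (b). Assertion (c) is Theorem 3.4(A) with $f=0$, $S=I$, $\beta=0$ and $\alpha_n=\gamma_n=(1-\beta_n)/2$.

It remains to prove the last statement, which contradicts both (b) and (c) when (a) fails. After a translation and a dilation, assume that $\mathrm{Proj}_F\zeta=0$ and $\|\zeta\|=1$. Then $\langle\zeta,p\rangle\le0$ for $p\in F$. Take $\{e_m\}$ from Lemma 2.7 and put

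$$g_m=\tfrac1{20}e_m-\tfrac12\zeta,\qquad\text{so that}\quad\tfrac9{20}\le\|g_m\|\le\tfrac{11}{20}.$$

Split the nonnegative integers into consecutive nonempty finite blocks $I_0,I_1,\dots$ with $\prod_{n\in I_m}(1-\vartheta_n)\le2^{-m}$. Starting from $x_0=\zeta$, use the recursion in (11) with $h\equiv\zeta$ and

$$u_n=x_n+\mu_ng_m\quad(n\in I_m),\qquad\mu_n=\min\left\{\frac12,\frac{\vartheta_n}{(1-\vartheta_n)\beta_n}\right\}.$$

We shall apply Theorem 3.2 to $G=\{(x_n,u_n):n\ge0\}$.

*Step 1: boundedness and (Q).* For $n\in I_m$,

$$x_{n+1}-\zeta=(1-\vartheta_n)(x_n-\zeta)+(1-\vartheta_n)\beta_n\mu_ng_m. \tag{12}$$

The coefficient of $g_m$ belongs to $(0,\vartheta_n]$. Hence $x_n-\zeta\in\operatorname{conv}\{0,g_0,g_1,\dots\}$. In particular, $G$ is bounded, $\|x_n\|\le\frac{21}{20}$ and $\langle\zeta,x_n\rangle\ge\frac9{20}$. For $p\in F$ it follows that

$$\langle g_m,p-x_n\rangle\ge-\frac1{20}+\frac9{40}-\frac{21}{400}>\frac1{10}.$$

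Since $\mu_n\|g_m\|^2<1/5$, we obtain

$$\|u_n-p\|^2-\|x_n-p\|^2=\mu_n\bigl(\mu_n\|g_m\|^2-2\langle g_m,p-x_n\rangle\bigr)\le0 .$$

*Step 2: asymptotic behavior.* For large $n$, the coefficient of $g_m$ in (12) equals $\vartheta_n$. Thus, during each sufficiently late block $I_m$, the iterates move along a segment toward $\zeta+g_m$. They start at distance $O(2^{-m})$ from $\zeta+g_{m-1}$. Therefore, for suitable $s_n\in[0,1]$,

$$x_n=\tfrac12\zeta+\tfrac1{20}\bigl(s_ne_{m-1}+(1-s_n)e_m\bigr)+O(2^{-m}),\qquad n\in I_m.$$

Hence $x_n\rightharpoonup\zeta/2\notin F$. For $n\in I_m$ with $m\ge1$, put $\nu_n=e_{m-1}+e_m$. Then

$$\nu_n\rightharpoonup0,\qquad\langle x_n,\nu_n\rangle\to\tfrac1{20},\qquad\inf_{p\in F}\langle p,\nu_n\rangle\to0. \tag{13}$$

*Step 3: condition (D).* Suppose that $\|u_{n_j}-x_{n_j}\|\to0$ and

$$t_jx_{n_j}+(1-t_j)p_j\to x,\qquad t_j\in[0,1],\ p_j\in F.$$

Since $u_n\ne x_n$ for every $n$, we have $n_j\to\infty$. The inner product of the displayed sequence with $\nu_{n_j}$ tends to zero. By (13), this forces $t_j\to0$. Thus $p_j\to x$, and $x\in F$.

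Theorem 3.2 now gives a convex-valued $T\in\mathcal N(H,F)$ with $u_n\in Tx_n$ for all $n$. Finally, $\operatorname{dist}(x_n,Tx_n)\le\mu_n\to0$. □

**Remark 3.7** Take $H=\ell_2$, $F=\{0\}$, $\|\zeta\|=1$, $\beta_n=1/3$ and $\vartheta_n=1/(n+2)$. By (3), the mapping just constructed restricts to the closed ball of radius $2$, which contains all the iterates. With $f=0$, $S=I$ and $\alpha_n=\gamma_n=\lambda_n=1/3$, this is a counterexample to Theorems 3.1 and 4.1 of [3]. It concerns arbitrary selections, as those theorems do. We make no claim about the particular choice of $u_n$ as a point of $Tz_n$ nearest to $z_n$ when $\mathcal F$ is not thick and $P_T$ is not nonexpansive.

## 4 Application to variational inequalities

Let $A:C\to H$ be monotone and $L$-Lipschitz, with $L>0$. The bifunction $f(x,y)=\langle Ax,y-x\rangle$ is admissible with $c_1=c_2=L/2$. Its solution set is

$$VI(A,C)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}.$$

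The first two lines of (1) become $z_n=U_{\lambda_n}x_n$, where

$$U_\lambda x=\mathrm{Proj}_C\bigl(x-\lambda A\,\mathrm{Proj}_C(x-\lambda Ax)\bigr)$$

is the extragradient mapping. Theorem 3.4 therefore gives the following result.

**Theorem 4.1** *Let $A$ be as above, and let $C,T,S,h$ be as in Theorem 3.4. Suppose that $\mathcal F=F(T)\cap F(S)\cap VI(A,C)$ is nonempty and consists of endpoints of $T$. Assume conditions (i) and (iii) of that theorem, one of (A)–(C), and $0<\inf\lambda_n\le\sup\lambda_n<1/L$. Then the sequence defined by $x_0\in C$ and*

$$z_n=U_{\lambda_n}x_n,\qquad u_n\in Tz_n,\qquad x_{n+1}=\vartheta_nh(x_n)+(1-\vartheta_n)(\alpha_nz_n+\beta_nu_n+\gamma_nSz_n)$$

*converges strongly to the solution of (8).*

On a bounded domain, the extragradient step is itself a selection of a multivalued nonexpansive mapping.

**Corollary 4.2** *Let $A$ be as above, let $C$ be bounded, and suppose that $VI(A,C)\ne\emptyset$ and $0<\lambda<1/L$. There is a convex-valued $T\in\mathcal N(C,VI(A,C))$ such that $U_\lambda x\in Tx$ for all $x\in C$.*

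*Proof* By (4), $\|U_\lambda x-p\|\le\|x-p\|$ for $p\in VI(A,C)$. In particular, $U_\lambda$ fixes these points.

Suppose that $x_n\rightharpoonup a$ and $x_n-U_\lambda x_n\to0$, and put $w_n=\mathrm{Proj}_C(x_n-\lambda Ax_n)$. Inequality (4) with $y\in VI(A,C)$ gives $x_n-w_n\to0$. For arbitrary $y\in C$, it then gives $f(y,a)\le0$, so $a\in VI(A,C)$ by Lemma 2.4. Hence $F(U_\lambda)=VI(A,C)$ and $I-U_\lambda$ is demiclosed at zero. Apply Corollary 3.3. □
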